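# Instance-Optimal Skyline Queries with Noisy Comparisons in Every Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how many noisy comparisons a skyline query requires on each individual dataset. Consider $n$ points without ties in a fixed dimension $d$, presented in random order. Each comparison errs independently with a known probability $p\le 1/3$, and algorithms must be correct on all inputs with probability $1-\delta\ge 2/3$. We prove that the best algorithm for a dataset $S$ with $k$ skyline points and structural entropy $H(S)$ makes

$$\Theta_d\left(n\Big(1+H(S)+\frac{\log(k/\delta)}{\log(1/p)}\Big)\right)$$

comparisons in expectation, and that one algorithm attains this bound on all datasets. For $p=0$ this is the instance-optimal bound of Afshani, Barbay and Chan, here for any fixed dimension and against algorithms that may err. For constant $p$ it shows that *every* dataset requires $\Omega(n\log(k/\delta))$ comparisons, which proves a conjecture of Mallmann-Trenn, Mathieu and Verdugo. For constant $p$, $\delta=1/3$ and $n\ge d$, we also show that the best possible competitive ratio is $\Theta(d)$.

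## 1. INTRODUCTION

The skyline of a dataset consists of the items that no other item beats on all criteria. When the criteria are subjective, one may ask people to compare two items at a time, and some of their answers will be wrong. Groz and Milo [11] formalized this task in the noisy comparison model of Feige et al. [9]. They showed that a skyline of $k$ items out of $n$, under $d$ criteria, can be computed with error probability $\delta$ using $O(dkn\log(dk/\delta))$ comparisons. This was later improved to $O(dn\log(dk/\delta))$, which is optimal in the worst case for fixed $d$ [10, 16].

A worst-case bound does not say what a given dataset costs. Take two planar datasets with $\sqrt n$ skyline items each. In the first, one item dominates everything outside the skyline. In the second, each skyline item dominates its own group of about $\sqrt n$ items. With exact comparisons the first costs $\Theta(n)$ and the second $\Theta(n\log n)$. Afshani, Barbay and Chan [1] explained such differences through an entropy of the dataset. In two and three dimensions they gave *instance-optimal* algorithms, which are within a constant factor of any correct algorithm on every dataset presented in random order.

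No such result was known for noisy skylines. The average-case complexity was left for future work in [11]. Mallmann-Trenn, Mathieu and Verdugo [16] conjectured that, in constant dimension, noise makes all datasets with $k$ skyline items equally hard, even for an algorithm that knows the dataset up to a permutation.

The difficulty lies in the lower bound. An algorithm that knows the dataset knows which skyline points it has not yet found and how many items belong in each region. It can also afford to examine every promising item at length. We must show that, in spite of this, some skyline item passes for an ordinary one until a constant fraction of all items have been examined closely.

**Contributions.** We count expected comparisons on datasets without ties, presented in random order. The noise rate $p\in[0,1/3]$ is known, and all algorithms must have error probability at most $\delta\le1/3$ on every input. We show the following.

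- Every dataset, in every dimension, requires $\Omega\big(n+n\frac{\log(k/\delta)}{\log(1/p)}\big)$ comparisons, with an absolute constant. This proves the conjecture of [16].
- Every dataset $S$ requires $\Omega(nH(S)/d)$ comparisons, where $H(S)\le\log k$ is its structural entropy.
- One algorithm, which knows neither $k$ nor $H(S)$, uses $O\big(dn\big(\log 2d+H(S)+\frac{\log(k/\delta)}{\log(1/p)}\big)\big)$ comparisons. It is therefore instance-optimal in every fixed dimension, with a ratio independent of $p$ and $\delta$.
- For constant $p$, $\delta=1/3$ and $n\ge d$, its competitive ratio is $O(d)$, and no algorithm achieves $o(d)$.

These results also give the average-case complexity for every distribution of independent points with continuous marginals. For instance, uniform points in a cube of fixed dimension $d\ge2$ cost $\Theta(n\log\log n)$ comparisons for constant $p$ and $\delta$, against $\Theta(n)$ without noise.

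Our main tool is not specific to skylines. It is a lower bound for recognizing the items that occupy $k$ prescribed positions of *any* known configuration, using *any* noisy queries on boundedly many items.

**Organization.** Section 2 fixes the model. Section 3 proves the general identification bound, and Section 4 derives lower bounds for every skyline instance. Section 5 presents the algorithm. Section 6 combines these results and studies the dependence on the dimension. Related work is discussed in Section 7.

## 2. TECHNICAL PRELIMINARIES

We define the cost of an instance, recall the entropy that governs the noiseless case, and collect the noisy primitives we need. Logarithms are binary. Hidden constants are absolute unless stated otherwise.

### 2.1 Model and Notations

An *instance* is a set $S$ of $n\ge2$ points of $\mathbb R^d$, no two of which agree in any coordinate. We may replace each coordinate by its rank in $\{1,\dots,n\}$. We write $x\prec y$, and say that $y$ *dominates* $x$, if $x_i<y_i$ for all $i$. We write $x\preceq y$ if $x\prec y$ or $x=y$. The set of undominated points is $\mathrm{Sky}(S)$, and $k=|\mathrm{Sky}(S)|$.

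An *input* is a bijection $\pi$ from a set of $n$ *items* onto an instance.

**Noisy comparisons.** A comparison names two items and a dimension. The oracle reports which item is larger in that dimension, and errs with probability $p\in[0,1/3]$, independently of everything else. We set
$$\ell=\log(1/p),$$
with $1/\ell=0$ when $p=0$. Our upper bounds also hold if the oracle errs less often.

> **Skyline computation problem**
> **Input:** oracle access to $\pi$, the noise rate $p$, a tolerance $\delta\in(0,1/3]$.
> **Objective:** return $\pi^{-1}(\mathrm{Sky}(S))$ with error probability at most $\delta$.

**Complexity measure.** A possibly randomized algorithm is *$\delta$-correct* if it meets this objective on every input of every instance. Its cost $\mathrm{cost}(\mathcal A,S)$ is its expected number of comparisons when $\pi$ is a uniformly random bijection onto $S$.

**Definition 1.** *$\mathrm{OPT}(S)$ is the infimum of $\mathrm{cost}(\mathcal A,S)$ over all $\delta$-correct algorithms. The competitive ratio of $\mathcal A$ on $S$ is $\mathrm{cost}(\mathcal A,S)/\mathrm{OPT}(S)$.*

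Thus the competitor may be designed for $S$, but it does not know which item is which. This is the random-order setting of [1].

### 2.2 The entropy of an instance

**Definition 2.** *For a map $f:S\to\mathrm{Sky}(S)$ with $x\preceq f(x)$ for all $x$, let $n_y=|f^{-1}(y)|$. The structural entropy of $S$ is*
$$H(S)=\min_f\sum_{y\in \mathrm{Sky}(S)}\frac{n_y}{n}\log\frac{n}{n_y}.$$

This rephrases the definition of [1], where the instance complexity for $d\in\{2,3\}$ is shown to be $\Theta(n(1+H(S)))$ when neither the oracle nor the algorithm may err. Clearly $H(S)\le\log k$.

### 2.3 Computing with noisy comparisons

For constant $p$, Feige et al. [9] show that the conjunction of $N$ comparisons can be evaluated with any constant tolerance using $O(N)$ oracle calls. We also use their searching and sorting algorithms, with the dependence on $p$ made explicit.

**Lemma 1 (adapted from [9]).** *Let $p>0$ and let $t\ge1$ be an integer. With tolerance $p^t$, one can*

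1. *compare two items using $O(t)$ oracle calls;*
2. *locate an item in a sorted list of $g$ items using $O(t+\log g)$ calls;*
3. *sort $g$ items using $O(g(t+\log g))$ calls.*

**Proof.** (1) The majority of $u$ answers is wrong with probability at most $(4p(1-p))^{u/2}$, and $4p(1-p)\le p^{1/10}$ for $p\le1/3$.

(2) The search of [9] is a walk on the binary search tree, extended by a path below each leaf. Each move uses $O(1)$ comparisons, and goes towards the correct path, or down it, unless one of them errs. By (1) we can make each move err with probability at most $p^8$ at constant cost. After $u=2\lceil\log(g+1)\rceil+t$ moves, the result is wrong only if at least $u/4$ moves erred. This has probability at most $2^up^{2u}\le p^t$.

(3) Insert the items one at a time, with $t+\lceil\log g\rceil$ in place of $t$. □

Since $p\le1/2$, dividing a tolerance by $z\ge1$ only requires adding $\lceil\log z\rceil$ to $t$.

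## 3. IDENTIFICATION PROBLEM

In this section we set geometry aside.

> **Identification problem**
> **Input:** a known set $X$ of $n$ positions, a known subset $K$ of $k$ *marked* positions, and oracle access to a uniformly random bijection $\pi$ from the items onto $X$.
> **Objective:** return the set $\pi^{-1}(K)$ of marked items.

A query to an *$(a,\lambda)$-oracle* names at most $a$ items and has finitely many possible answers. Given the past, the distribution of the answer depends only on the query and on the positions of the named items. The probabilities of any answer under two placements of these items differ by a factor at most $\lambda$. For $p>0$, noisy comparisons form a $(2,1/p)$-oracle.

**Theorem 1.** *Let $\lambda\ge2$, let $m\ge1$ be an integer, and assume $a\lambda^{80m}\le k\le n/2$. For any $(a,\lambda)$-oracle and any algorithm, the probability of returning $\pi^{-1}(K)$ after at most $nm/(40a)$ queries is at most $1/20$.*

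The idea is to follow the probability that a rarely queried item is marked. Its own queries cannot bring this probability to zero. Queries about other items can affect it, because the items compete for the same positions, but we show that their total effect is small. So the probability stays positive, which means that some marked position is still unaccounted for.

### 3.1 Weighted bijections

For a positive $N\times N$ matrix $A$, let $P_A$ be the distribution on bijections $\pi$ from rows to columns that is proportional to $\prod_vA_{v,\pi(v)}$. The next lemma bounds the influence of one row on another. Its induction, which alternates between rows and columns, follows a pattern used by Barvinok [3] for permanents.

**Lemma 2.** *Let $N\ge2$, let all entries of $A$ lie in $[1,\Lambda]$, and let $\pi\sim P_A$. Fix a row $u$.*

1. *For every column $x$, $\Pr(\pi(u)=x)\le\Lambda^2/N$.*
2. *Let $v\ne u$ be a row and let $\varphi$ map columns to $[0,1]$. As $z$ ranges over all columns, the numbers $\mathbb E[\varphi(\pi(v))\mid\pi(u)=z]$ lie in an interval of length $4\Lambda^4/(N-1)$.*
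3. *Let $x$ be a column and let $\varphi$ map rows to $[0,1]$. As $z$ ranges over the columns other than $x$, the numbers $\mathbb E[\varphi(\pi^{-1}(x))\mid\pi(u)=z]$ lie in an interval of length $4\Lambda^4/(N-1)$.*

**Proof.** Exchanging the images of two rows changes the weight of a bijection by a factor at most $\Lambda^2$. This gives (1).

For a function $\varphi$ on the columns, write $F(A,\varphi)=\mathbb E\,\varphi(\pi(1))$. Let $D_N$ be the supremum of $|F(A,\varphi)-F(A',\varphi')|$ over pairs of size $N$, with entries in $[1,\Lambda]$ and function values in $[0,1]$, that differ in one of two ways:

- only in one row other than row 1;
- only in one column and in the function value at that column.

We prove $D_N\le4\Lambda^4/N$ by induction. This is trivial for $N\le4\Lambda^4$, so assume that $N$ is larger.

Suppose first that row $r\ne1$ differs, and condition on its image. Both values of $F$ are then averages of the same $N$ numbers, namely the values of $F$ on the minors that omit row $r$ and one column. Up to reordering, any two of these minors differ in one column. So the numbers lie in an interval of length $D_{N-1}$. The two weight vectors $w,w'$ satisfy $w'\ge\Lambda^{-2}w$ entrywise, so their total variation distance is at most $1-\Lambda^{-2}$. The averages therefore differ by at most $(1-\Lambda^{-2})D_{N-1}$.

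Suppose next that column $x$ differs. By (1), conditioning on $\pi(1)\ne x$ changes each value of $F$ by at most $\Lambda^2/N$. Now condition on the row $r\ne1$ that is sent to $x$. Any two of the resulting minors differ in one row other than row 1, and the same averaging argument applies.

Together, the two cases give
$$D_N\le(1-\Lambda^{-2})\frac{4\Lambda^4}{N-1}+\frac{2\Lambda^2}{N}\le\frac{4\Lambda^4}{N},$$
where the last step uses $N-1\ge2\Lambda^2$.

Conditioning on $\pi(u)=z$ for two values of $z$ yields two minors of size $N-1$ that differ in one column. This proves (2). Transposing these minors proves (3). □

### 3.2 An observer

The posterior distribution of $\pi$ is not of the form $P_A$, because a query couples several items. We remove this coupling by following a small random set of items. Put
$$\Lambda=\lambda^m,\qquad s=2\lceil2^{19}\Lambda^{13}\rceil .$$
Then $\Lambda\ge\max(2,m)$ and $2^{20}\Lambda^{13}\le s\le2^{21}\Lambda^{13}$. An item is *light* until it has been named in $m$ queries, and *heavy* from then on.

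Choose a random set $W$ of $2s$ positions, independently of $\pi$ and without telling the algorithm. Call the items of $\pi^{-1}(W)$ *hidden*. An *observer* knows $W$, the algorithm's random bits, and the positions of all items that are not hidden. It sees all queries and answers. It is also told the position of each hidden item as soon as that item becomes heavy.

A *collision* is a query that names two or more light hidden items. The observation stops just before the first collision. A *step on $u$* is a query whose only light hidden item is $u$, together with its answer and, if $u$ becomes heavy, the position of $u$. There are at most $2sm$ steps, and other queries teach the observer nothing.

Each answer in a step on $u$ multiplies the likelihood by a function of $\pi(u)$ whose values are within a factor $\lambda$ of each other. After scaling rows, we obtain:

> $(*)$ Throughout the observation, the observer's posterior distribution for the positions of the light hidden items is $P_A$, for a matrix $A$ with entries in $[1,\Lambda]$.

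**Proof of Theorem 1.** Fix the algorithm's random bits. Let $E$ be the event that it halts within $nm/(40a)$ queries. On $E$, at most $n/40\le(n-k)/20$ items become heavy. We bound two probabilities.

*Case 1: $E$ holds, the output is correct, and some marked item stays light.* Fix such a bijection and transcript. Let $u$ be the first light item of the output. There are at least $n/4$ light items $v$ outside the output. Exchanging the positions of $u$ and $v$ gives a bijection $\pi'$ under which the transcript is at least $\Lambda^{-2}$ times as likely.

The transcript and $\pi'$ determine $v$ and $\pi$, since $\{u,v\}$ is the symmetric difference of the output and $\pi'^{-1}(K)$. The pairs (bijection, transcript) so obtained are thus all distinct, and their total probability is at most 1. Hence Case 1 has probability at most $4\Lambda^2/n<0.01$.

*Case 2: $E$ holds and all marked items become heavy.* Let $W$ consist of $s$ random marked positions and $s$ random unmarked positions. Stop the observation also if at most $s/2$ light hidden items remain.

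Fix an execution in Case 2; it is independent of $W$. While light, an item is queried together with at most $am$ other items. So $W$ produces a collision with probability at most $2s\cdot am\cdot s/k\le2^{-10}$. By Markov's inequality, at least half of the unmarked hidden items become heavy with probability at most $1/10$. Let $E'$ be the event that Case 2 holds and neither of these happens. Then
$$\Pr(E')\ge0.8\Pr(\text{Case 2}).$$

Fix a hidden item $v$, and let $Y$ be the observer's current probability that $v$ is marked. This is a martingale starting at $1/2$. Let $M$ be the running sum of the increments of $Y$ at steps on other items, taken while $v$ is light. The item involved in a step is determined beforehand, so $M$ is a martingale too.

Before and after a step on $u\ne v$, the value of $Y$ is an average of the same numbers $\Pr(\pi(v)\in K\mid\pi(u)=z)$, computed before the step. By $(*)$ and Lemma 2(2), each increment of $M$ is at most $8\Lambda^4/s$ in absolute value. With $\varepsilon=1/(8m\Lambda)$, the maximal inequality for martingales gives
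$$\Pr(\max|M|>\varepsilon)\le\frac{2sm\,(8\Lambda^4/s)^2}{\varepsilon^2}=\frac{2^{13}m^3\Lambda^{10}}{s}\le2^{-7}.$$
Call $v$ *exceptional* if $\max|M|>\varepsilon$.

Suppose that $v$ stays light and is not exceptional. There are fewer than $m$ steps on $v$, and each multiplies $Y$ by at least $1/\lambda$. They split the observation into at most $m$ periods, in each of which $Y$ decreases by at most $2\varepsilon$. So at the end
$$Y\ge\frac1{2\Lambda}-2m\varepsilon>0.$$

On $E'$, however, the observer has been told which items occupy all the marked positions of $W$. Thus $Y=0$ for every light hidden item, and more than a quarter of the hidden items are exceptional. Markov's inequality gives $\Pr(E')\le4\cdot2^{-7}$, so Case 2 has probability at most $0.04$. □

**Remark 1.** The theorem applies, for instance, to convex hulls with noisy orientation tests [8]. Fix the dimension and a positive noise rate. Then every point set with $h\le n/2$ hull vertices, for $h$ above a constant, requires $\Omega(n\log h)$ expected tests when presented in random order.

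## 4. LOWER BOUNDS FOR EVERY INSTANCE

We prove three bounds, one each for $\delta$, $k$ and $H(S)$. The first is a standard change of measure.

**Proposition 1.** *Every instance satisfies*
$$\mathrm{OPT}(S)=\Omega\Big(\big(k+d(n-k)\big)\Big(1+\frac{\log(1/\delta)}{\ell}\Big)\Big).$$

**Proof.** Fix an input. We can change the correct answer by raising one coordinate of a dominated item above all others. We can also change it by lowering all coordinates of a skyline item below all others. This gives $k+d(n-k)$ modifications, and each comparison is affected by at most two of them.

Fix one modification, and let $Q$ count the affected comparisons made on the original input. The original answer is returned with probability at least $1-\delta$ on that input, and at most $\delta$ on the modified one. Coupling the two executions gives $\Pr(Q\ge1)\ge1/3$.

If $p>0$, each affected comparison contributes $(1-2p)\log\frac{1-p}p\le\ell$ to the Kullback–Leibler divergence between the transcripts. The chain rule and the data processing inequality (see [13, Lemma 1]) give
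$$\ell\cdot\mathbb EQ\ge(1-2\delta)\log\frac{1-\delta}\delta\ge\frac16\log\frac1\delta .$$
Summing over the modifications concludes the proof. □

The next theorem proves the conjecture of [16]. For small skylines it follows from Theorem 1. When nearly all items are in the skyline there may be nothing to identify, and the difficulty is to exclude a single dominated item.

**Theorem 2.** *Every instance, in every dimension, satisfies*
$$\mathrm{OPT}(S)=\Omega\Big(n\Big(1+\frac{\log(k/\delta)}{\ell}\Big)\Big).$$

**Proof.** By Proposition 1 we may assume $p>0$ and $m:=\lfloor\log(k/2)/(80\ell)\rfloor\ge1$, and it suffices to prove $\mathrm{OPT}(S)=\Omega(nm)$. Put $\lambda=1/p$, so that $k\ge2\lambda^{80m}$.

If $k\le n/2$, apply Theorem 1 with $K=\mathrm{Sky}(S)$. A $\delta$-correct algorithm makes more than $nm/80$ comparisons with probability at least $2/3-1/20$, and we are done.

Now let $k>n/2$ and $\alpha=10^{-4}$. Suppose that a $\delta$-correct algorithm has cost at most $\alpha nm/4$ on $S$. The expected number of heavy items is then at most $\alpha n/2\le\alpha k$.

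*The experiment.* Take $\Lambda$ and $s$ as in Section 3.2. Let $W$ be a random set of $2s$ skyline points, let $x,y$ be two distinct random points of $W$, and let $Z$ be a fair bit. If $Z=1$, we move the item at $x$ to $y'=y-(\frac12,\dots,\frac12)$, in rank coordinates. The point $y'$ is dominated by $y$, and compares with every other point exactly as $y$ does.

The observer knows $x$ and $y$ but not $Z$. When a hidden item becomes heavy, the observer is told its actual location. Let $Y$ be the observer's probability that $Z=1$. Besides stopping at a collision, we stop the observation when one of the following occurs:

- at most $s$ light hidden items remain;
- one of the locations $x,y,y'$ is disclosed;
- $Y$ leaves $[0.4,0.6]$.

*The increments of $Y$.* Let $L_v(z)$ be the likelihood of the answers about item $v$ if it is located at $z$. Property $(*)$ still holds for $\pi$, with entries $(L_v(x)+L_v(y'))/2$ in column $x$. Moreover $Y=\mathbb E\,\varphi(\pi^{-1}(x))$, where
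$$\varphi(v)=\frac{L_v(y')}{L_v(x)+L_v(y')}.$$

Consider a step on $u$ that discloses neither $x$ nor $y'$. By Lemma 2(1), the event $\pi(u)=x$ has probability at most $\Lambda^2/s$ both before and after the step. Given $\pi(u)=z\ne x$, the step says nothing about $Z$. By Lemma 2(3), the step therefore changes $Y$ by at most
$$\frac{4\Lambda^4}{s}+\frac{2\Lambda^2}{s}\le\eta:=\frac{6\Lambda^4}{s}.$$

Let $R_z$ be the event that the observation ends with the disclosure of location $z$. Since $x$ and $y$ are uniform skyline points,
$$\Pr(R_x)\le\alpha/2\qquad\text{and}\qquad\Pr(R_y,\,Z=0)\le\alpha/2.$$
When $Z=1$, exchanging the items at $y$ and $y'$ changes nothing that the observer sees before one of them is disclosed, because comparing the two would be a collision. Hence $\Pr(R_{y'})=\Pr(R_y,\,Z=1)$. On $R_y$ we have $Y\le0.6+\eta\le2/3$, so
$$\Pr(R_{y'})=\Pr(R_y,\,Z=1)\le2\Pr(R_y,\,Z=0)\le\alpha .$$

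The final value of the martingale $Y$ thus satisfies
$$\mathbb E(Y-\tfrac12)^2\le2sm\eta^2+\tfrac32\alpha\le2\cdot10^{-4}.$$
So $Y$ leaves $[0.4,0.6]$ with probability at most $0.02$, and with probability at most $0.04$ given $Z=0$.

*The contradiction.* Let $G$ be the event that the algorithm halts without any stopping rule having applied, and that its output contains all hidden items. Given $Z=0$, a collision has probability at most $4ms^2/k\le2^{-10}$, and the first two listed rules each apply with probability at most $2\alpha$. Therefore
$$\Pr(G\mid Z=0)\ge\tfrac23-0.04-2^{-10}-4\alpha>0.6 .$$
The observer can tell whether $G$ holds, and $Y\ge0.4$ on $G$. Hence $\Pr(G\mid Z=1)\ge\frac23\Pr(G\mid Z=0)>0.4$. But if $Z=1$, the output on $G$ contains the dominated item at $y'$. This contradicts $\delta\le1/3$. □

**Remark 2.** For $k\le n/2$, the proof of Theorem 2 does not use the absence of ties.

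The third bound extends the lower bound of [1] to any dimension and to algorithms that may err. Such an algorithm need not hold a certificate for its output, so we argue about single items. An item that is close to changing the skyline must often be compared with a neighbor in rank, and neighbors are costly to find. The proof is in the Appendix.

**Theorem 3.** *For every $p\in[0,1/3]$, every instance satisfies $\mathrm{OPT}(S)=\Omega(nH(S)/d)$.*

## 5. COMPUTING THE SKYLINE

We discard dominated items using grids of increasing resolution. Squaring the resolution at each stage comes from [1], and grids of sampled pivots were used with noisy comparisons in [16]. To follow both $H(S)$ and $p$, we must accept that many items are placed in the wrong cell. We therefore audit an item before it is allowed to discard others, and we only audit items that would discard many.

Assume $p>0$ for now. Given a set of pivot items, the *cell* of an item is the vector whose $i$-th entry counts the pivots that do not exceed it in dimension $i$. A cell is *below* another if it is smaller in every entry. In that case every item of the second cell dominates every item of the first.

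**Algorithm 1: Prune$(U,t)$**

```
1  g ← 2^t; draw g pivots from all n items, uniformly with replacement
2  sort the distinct pivots along each dimension, with tolerance p^t/d each
3  locate each item of U in each sorted list, with tolerance p^t/d each;
   the results form its claimed cell
4  U' ← U
5  for each v in U
6      C ← items of U' whose claimed cell is below that of v
7      if |C| ≥ n/g, and then Audit(v) succeeds:  U' ← U' \ C
8  return U'

   Audit(v):
9  for h = 1, ..., ⌈log n⌉
10     compare v with the at most 2d pivots bounding its claimed cell,
       with tolerance p^(t+h)/(2d) each
11     if a result contradicts the claimed cell, return failure
12 return success
```

Suppose that the pivots are sorted correctly and $t\ge\log 3d$. Call an item *misplaced* if its claimed cell is wrong. By Lemma 1, audits behave as follows.

- A correctly placed item fails its audit with probability at most $p^t$. The audit costs $O(dt\log^2n)$.
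- A misplaced item passes iteration $h$ with probability at most $p^{t+h}$. So it passes the audit with probability at most $p^t/n$, and the audit has expected cost $O(dt)$.

The main algorithm guesses the cost per coordinate by doubling. The absolute constant $B$ is fixed in the proof.

**Algorithm 2: Skyline$(\delta)$**

```
1  τ0 ← ⌈log(3d) + 2·log(64/δ)/ℓ⌉
2  for τ = τ0, 2τ0, 4τ0, ...
   (abandon the attempt if it would exceed B·d·n·τ comparisons)
3      U ← all items; t ← τ
4      while 2^t ≤ √n
5          U ← Prune(U, t); t ← 2t
6      sort U along each dimension, with tolerance p^t/d each
7      R ← the skyline of U according to these orders
8      if |R| ≤ p^(−τ/2), return R
```

**Theorem 4.** *Algorithm 2 is $\delta$-correct. On every input of every instance $S$, its expected number of comparisons is*
$$O\Big(dn\Big(\log 2d+H(S)+\frac{\log(k/\delta)}{\ell}\Big)\Big).$$
*For an exact oracle, the same bound is obtained by running it with parameter $p=\delta/n$.*

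**Proof.** The last claim follows from the first, because that choice makes $\log(k/\delta)/\ell\le1$.

Consider one attempt, ignoring its budget for now. Stage $i=0,1,\dots$ uses the parameter $t_i=2^i\tau$, and the final sort is the last stage.

*Correctness.* Fix a set $K$ of $\min(k,\lfloor p^{-\tau/2}\rfloor+1)$ skyline items. A *mishap* is any of the following:

- an incorrect sort;
- a misplaced item passing its audit;
- an item of $K$ being misplaced or failing its audit.

The probability of a mishap is at most
$$\sum_i(2+2|K|)p^{t_i}\le8|K|p^\tau\le16p^{\tau/2}.$$

Without a mishap, no item of $K$ is discarded, since the item that discards it would dominate it. Hence $K\subseteq R$. If $k>p^{-\tau/2}$, line 8 rejects $R$. Otherwise $K$ is the whole skyline, and $R=K$. Summing over attempts, the error probability is at most $32p^{\tau_0/2}\le\delta$.

*Survivors of a stage.* Let $\tau^*=\max(\tau_0,H(S),2\log k/\ell)$ and suppose $\tau\ge\tau^*$. Then $K$ is the whole skyline. Let $f$ attain the minimum in Definition 2, with class sizes $n_y$. Let $N_i$ be the size of $U$ at the start of stage $i$ if no mishap has occurred so far, and $0$ otherwise.

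Consider a pruning stage with $g=2^{t_i}$ and no mishap. A survivor in $f^{-1}(y)$ is of one of three kinds.

- It is misplaced. Over all classes, the expected number of these is at most $np^{t_i}\le n/g$.
- Its claimed cell is below that of $y$. Fewer than $n/g$ such items remain after the turn of $y$ in line 5.
- It is $y$, or its true cell agrees with that of $y$ in some dimension. For an item $r$ ranks below $y$ in a dimension, agreement has probability $(1-r/n)^g$. So the expected number of these is at most $1+dn/g$.

It follows that
$$\mathbb EN_{i+1}\le n2^{-t_i}+\sum_y\min\big(n_y,\,3dn2^{-t_i}\big).\tag{1}$$

*Cost of an attempt.* We count comparisons up to the first mishap. At most $g$ audits succeed in a stage, since each success removes at least $n/g$ items. An audit of a correctly placed item succeeds with probability at least $1/2$, so there are at most $2g$ such audits in expectation. A pruning stage thus has expected cost $O(dt_i(\mathbb EN_i+2^{t_i}\log^2n))$. The second terms sum to $O(d\sqrt n\log^3n)=O(dn)$.

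In the last stage $\log n<2t_i$, so the final sort has expected cost $O(dt_i\,\mathbb EN_i)$.

Put $L_y=\log(3dn/n_y)\ge1$. Since the $t_i$ double,
$$\sum_it_{i+1}\min\big(n_y,\,3dn2^{-t_i}\big)=2n_y\sum_it_i\min\big(1,2^{L_y-t_i}\big)=O(n_yL_y).$$
Also $\sum_yn_yL_y=n(H(S)+\log3d)\le2n\tau$. By (1), the counted cost has expectation $O(dn\tau)$. Choose $B$ so that this expectation is at most $Bdn\tau/8$.

*Total cost.* An attempt with $\tau\ge\tau^*$ fails to return only if a mishap occurs or the counted cost exceeds the budget. This has probability at most $1/12+1/8<1/4$. The budgets double, so the total expected cost is $O(dn\tau^*)$. □

## 6. INSTANCE OPTIMALITY AND ITS LIMITS

Theorems 2, 3 and 4 together give our main result.

**Theorem 5.** *For every $p\in[0,1/3]$, every $\delta\in(0,1/3]$ and every $d$-dimensional instance $S$ without ties,*
$$\mathrm{OPT}(S)=\Theta_d\left(n\Big(1+H(S)+\frac{\log(k/\delta)}{\log(1/p)}\Big)\right),$$
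*where the constants depend only on $d$. Algorithm 2 has competitive ratio $O(d^2)$ on every instance.*

The first dataset of the introduction therefore costs $\Theta(n+n\log n/\log(1/p))$ for constant $\delta$. It keeps its linear cost only when $p$ is polynomially small in $n$.

**Corollary 1.** *Fix $d$, and draw $n$ points independently from a distribution with continuous marginals. The least average cost of a $\delta$-correct algorithm is*
$$\Theta_d\Big(n\,\mathbb E\Big[1+H(S)+\frac{\log(k/\delta)}{\ell}\Big]\Big),$$
*whether or not the algorithm knows the distribution. For uniform points in $[0,1]^d$ with $d\ge2$ and fixed $p>0$, this is $\Theta(n\log\log n+n\log(1/\delta))$, with constants depending on $d$ and $p$.*

**Proof.** Given the set of points, their order is uniform, so we can average Theorem 5.

For uniform points, $\mathbb Ek=O_d(\log^{d-1}n)$ [5], and Jensen's inequality gives the upper bound. Conversely, the skyline contains the skyline for the first two criteria. The size of the latter is distributed as the number of records of a random permutation, which is at least $\frac12\ln n$ with probability tending to 1. □

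We finally show that the ratio must grow with the dimension. For constant noise we determine the rate.

**Theorem 6.** *Fix $p\in(0,1/3]$; constants may depend on $p$.*

1. *Algorithm 2 has ratio $O(d)$ on all instances with $n\ge d$, and ratio $O(\min(d,\log2dk))$ on all instances with $k\le n/2$.*
2. *Let $\delta=1/3$. For all $d$ and all $k\ge2$, every $\delta$-correct algorithm has ratio $\Omega(\min(d,\log k))$ on some instance with $n=dk^2$ points and at most $k$ skyline points.*

*In particular, for $\delta=1/3$ the best ratio achievable over all instances with $n\ge d$ is $\Theta(d)$.*

**Proof.** (1) The cost is $O(dn\log(2dk/\delta))$. If $k\le n/2$, Proposition 1 and Theorem 2 give $\mathrm{OPT}(S)=\Omega(n\log k+dn\log(1/\delta))$, which yields the second ratio. If $k>n/2\ge d/2$, then $\log(2dk/\delta)=O(\log(k/\delta))$, and Theorem 2 yields the ratio $O(d)$.

(2) We first show that every instance has $\mathrm{OPT}(S)=O(n\log n+dn)$. Sort the items along dimension 1 with tolerance $1/(3dn)$. Matching the result with $S$ predicts all $d$ orders. Test the conjunction of the $d(n-1)$ predicted relations between consecutive items, with tolerance $1/20$ and cost $O(dn)$. Repeat this test until one of the following happens:

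- Successes outnumber failures. Return the predicted skyline.
- Failures lead by $\lceil\log dn\rceil$. Sort all dimensions with total tolerance $1/10$, and return the resulting skyline.

By the gambler's ruin bound, a wrong prediction is accepted with probability at most $1/19$, so this algorithm is $1/3$-correct. A right prediction takes $O(1)$ tests in expectation and is rejected with probability at most $1/(dn)$. On $S$ the prediction is wrong with probability at most $1/(3dn)$. The extra expected cost after a wrong or rejected prediction is $O(dn\log dn)$, so the claimed bound follows.

We now construct hard instances, in the spirit of the worst-case bound of [16]. Every ratio is at least 1, so we may assume that $d\ge3$ and that $k$ exceeds a suitable constant. One point, the *leader*, is $(n,n,0,\dots,0)$. For $1\le j<n$, point $j$ begins with the coordinates $(j,n-j)$. The remaining $(n-1)(d-2)$ coordinates receive, in random order, fixed distinct nonzero values, of which $k-1$ are positive. The skyline consists of the leader and the points that received a positive value.

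Given the skyline, $O(dk\log dk)$ comparisons with the leader identify the positive values with probability $0.95$. Apply Theorem 1, taking these $(n-1)(d-2)$ coordinates as the items. It shows that the skyline algorithm has average cost $\Omega(dn\log k)$ over this family. Some member therefore has ratio
$$\Omega\Big(\frac{d\log k}{\log n+d}\Big)=\Omega(\min(d,\log k)).$$
Taking $k=2^d$ gives the last assertion. □

## 7. RELATED WORK

**Skyline algorithms.** Worst-case bounds go back to Kung, Luccio and Preparata [15], and output-sensitive bounds to Kirkpatrick and Seidel [14]. Linear expected time is achievable for independent coordinates [4, 5]. Afshani, Barbay and Chan [1] introduced the structural entropy and the notion of instance optimality used here. Their results for $d\le3$ bound the running time, whereas we count only comparisons. Barbay and Rojas [2] give entropy-sensitive algorithms in higher dimensions. Clarkson, Mulzer and Seshadhri [6] adapt to an unknown product distribution in the plane. All these works assume exact comparisons.

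**Skylines with noisy comparisons.** The closest works are [11] and [10, 16]. Their lower bounds hold for specially constructed instances. For constant $p$, Theorem 4 gives the bound $O(dn\log(dk/\delta))$ already obtained in [10, 16], so Theorem 2 shows that their algorithm is also instance-optimal in fixed dimension at constant noise. The joint dependence on $H(S)$ and $p$ in Theorem 4 is what extends instance optimality to all noise rates in $[0,1/3]$.

**Noisy selection.** Feige et al. [9] proved the bound $\Theta(n\log(\min(k,n-k)/\delta))$ for thresholds and selection. Their lower bound uses a two-phase argument on Boolean variables. Our device of disclosing heavily queried items resembles its second phase. Theorem 1 must in addition handle positions that are all distinguishable, and adaptive queries that link several items. Cohen-Addad, Mallmann-Trenn and Mathieu [7] study instance optimality for noisy selection under a single criterion. Gu and Xu [12] determined the leading constant for noisy sorting. As in our formula, their cost is the sum of a search term and a confidence term.

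## 8. CONCLUSION AND FUTURE WORK

In fixed dimension and up to constant factors, the comparison complexity of a skyline query depends on the dataset only through its size, its entropy and the size of its skyline. The entropy decides the cost when comparisons are nearly exact. At constant noise the skyline size decides it, and even complete knowledge of the dataset saves no more than a constant factor.

Several questions remain. When $p$ tends to zero we obtain the ratio $O(d^2)$, and we do not know the best dependence on $d$. We have not optimized the constants in Theorem 1, and the exact leading constant for each instance is open even in the plane. With ties, our lower bound in terms of $k$ is proved only for $k\le n/2$. Finally, our algorithm runs in expected polynomial time, but we make no claim of instance-optimal running time.

## 9. REFERENCES

[1] P. Afshani, J. Barbay, and T. M. Chan. Instance-optimal geometric algorithms. *J. ACM*, 64(1), 2017.

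[2] J. Barbay and J. Rojas. Multivariate analysis for computing maxima in high dimensions. arXiv:1701.03693, 2017.

[3] A. Barvinok. Approximating permanents and hafnians. *Discrete Analysis*, 2017:2.

[4] J. L. Bentley, K. L. Clarkson, and D. B. Levine. Fast linear expected-time algorithms for computing maxima and convex hulls. *Algorithmica*, 9(2):168–183, 1993.

[5] J. L. Bentley, H. T. Kung, M. Schkolnick, and C. D. Thompson. On the average number of maxima in a set of vectors and applications. *J. ACM*, 25(4):536–543, 1978.

[6] K. L. Clarkson, W. Mulzer, and C. Seshadhri. Self-improving algorithms for coordinatewise maxima and convex hulls. *SIAM J. Comput.*, 43(2), 2014.

[7] V. Cohen-Addad, F. Mallmann-Trenn, and C. Mathieu. Instance-optimality in the noisy value- and comparison-model. In *SODA*, 2020.

[8] D. Eppstein, M. T. Goodrich, and V. Sridhar. Computational geometry with probabilistically noisy primitive operations. arXiv:2501.07707, 2025.

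[9] U. Feige, P. Raghavan, D. Peleg, and E. Upfal. Computing with noisy information. *SIAM J. Comput.*, 23(5):1001–1018, 1994.

[10] B. Groz, F. Mallmann-Trenn, C. Mathieu, and V. Verdugo. Skyline computation with noisy comparisons. In *IWOCA*, 2020.

[11] B. Groz and T. Milo. Skyline queries with noisy comparisons. In *PODS*, pages 185–198, 2015.

[12] Y. Gu and Y. Xu. Optimal bounds for noisy sorting. In *STOC*, 2023.

[13] E. Kaufmann, O. Cappé, and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *J. Mach. Learn. Res.*, 17(1):1–42, 2016.

[14] D. G. Kirkpatrick and R. Seidel. Output-size sensitive algorithms for finding maximal vectors. In *SoCG*, pages 89–96, 1985.

[15] H. T. Kung, F. Luccio, and F. P. Preparata. On finding the maxima of a set of vectors. *J. ACM*, 22(4):469–476, 1975.

[16] F. Mallmann-Trenn, C. Mathieu, and V. Verdugo. Skyline computation with noisy comparisons. arXiv:1710.02058, version of October 2017. Preliminary version of [10].

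## Appendix

### Proof of Theorem 3

An algorithm with an exact oracle can add the noise itself, so we may assume $p=0$. We work in rank coordinates.

For $x\in S$, let the *margin* $\mu(x)$ be the least integer $r\ge1$ with the following property: moving the item at $x$ to some point $x'$ with non-integer coordinates and $\|x'-x\|_\infty<r+1$ changes the set of skyline items. Moving a dominated item above all others, or a skyline item below all others, shows that $\mu(x)\le n$. No such move of length less than $\mu(x)$ changes the set of skyline items. Put
$$j(x)=\lfloor\log(n/\mu(x))\rfloor,\qquad J=\sum_{x\in S}j(x).$$

**Lemma 3.** $nH(S)\le(d+1)(J+n)$.

**Proof.** For each $x$, partition $(0,n]^d$ into $2^{d(j(x)+1)}$ equal half-open cubes, and let $Q(x)$ be the cube that contains $x$. Its side is less than $\mu(x)$.

Suppose that $x$ is dominated. Move it slightly above the largest integer point of $Q(x)$ in every coordinate. This move has length less than $\mu(x)$, so the item is still dominated by a point of $\mathrm{Sky}(S)$. That point dominates all of $S\cap Q(x)$.

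Suppose that $x$ is in the skyline. Then $Q(x)$ contains no other skyline point $y$, since moving $x$ slightly below $y$ would change the skyline.

We can therefore associate a skyline point with each cube $Q$ of the form $Q(x)$. It is the unique skyline point of $Q$ if there is one, and otherwise a skyline point that dominates $S\cap Q$. This defines a map $f$ as in Definition 2 such that $f(x)$ depends only on $Q(x)$.

The cubes have a prefix-free code in which $Q(x)$ takes $(d+1)(j(x)+1)$ bits: its level in unary, followed by its coordinates. For uniform $x$, the entropy of $f(x)$ is at most the average code length. □

**Lemma 4.** *Every $1/3$-correct algorithm satisfies $J=O(\mathrm{cost}(\mathcal A,S)+n)$.*

**Proof.** A comparison in dimension $i$ *hits* $x$ if it compares the item at $x$ with an item at a point $z$ such that $|z_i-x_i|\le\mu(x)$. Only such comparisons are affected by the move that defines $\mu(x)$. This move changes the answer, so on every input $x$ is hit with probability at least $1/3$.

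Let the *score* of an execution be the sum of $j(x)$ over the points that are hit. The score is at most $J$ and has expectation at least $J/3$. So it is at least $J/6$ with probability at least $1/6$. Put $T=\lfloor12\,\mathrm{cost}(\mathcal A,S)\rfloor$. By Markov's inequality,
$$\Pr(\text{score}\ge J/6\text{ and at most }T\text{ comparisons})\ge1/12.\tag{2}$$

We bound this probability from above for fixed random bits. There are at most $2^T$ complete transcripts of length at most $T$. Fix one of them, and an input that produces it with score at least $J/6$.

Each hit item $u$ with $j_u:=j(\pi(u))\ge1$ selects one comparison that hits it. Call the other item of that comparison its *partner*. The partner relation is a loopless graph of out-degree at most 1, so it is 3-colorable. Hence some set $I$ of these items contains no partner of its members and satisfies $\sum_{u\in I}j_u\ge J/18$.

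For the given transcript there are at most $3^T$ choices of $I$ and of the selected comparisons, since each comparison is selected by one of its two items or by neither. Fix such a choice and the values $j_u$. Let $b$ be the number of distinct partners, and let $c=|I|+b$.

To count the compatible inputs, place the partners first, then the items of $I$, then the rest. Each $u\in I$ has at most $2n2^{-j_u}$ possible positions. Since $n!/(n-c)!\ge(n/e)^c$, the fraction of compatible inputs is at most
$$n^b\prod_{u\in I}\big(2n2^{-j_u}\big)\,\frac{(n-c)!}{n!}\le e^n\prod_{u\in I}2^{1-j_u}\le e^n2^{-J/36}\prod_{u\in I}2^{1-j_u/2}.$$

We have $\sum_{j\ge1}2^{1-j/2}<5$. Summing over the values $j_u$, the choices and the transcripts bounds the probability in (2) by $6^T(5e)^n2^{-J/36}$. Hence $J=O(T+n)$. □

By Proposition 1, $\mathrm{OPT}(S)=\Omega(n)$. Lemmas 3 and 4 now give $nH(S)=O(d\cdot\mathrm{OPT}(S))$, which proves Theorem 3. □
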